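# Unavoidable Accumulation Sets in Optimization over the Weakly Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner approximation method of Yamada, Tanino and Inuiguchi minimizes a convex cost, whose only unconstrained minimizer is the origin, over the weakly efficient set of linear criteria on a convex body in $\mathbb R^n$. It guarantees that the accumulation points of its iterates are optimal. We ask whether another method can make the iterates converge, allowing every measurable, possibly randomized, method that evaluates derivatives of the constraint and solves convex programs exactly. Let $n\ge3$ and let the criteria have rank at least two. Suppose that such a method converges almost surely to the optimal solution whenever it is unique. Then there is a $C^\infty$ convex constraint for which the iterates almost surely accumulate at every optimal solution, and the optimal set has Hausdorff dimension at least $n-2$. For $C^2$ costs with positive definite Hessian, the number $n-2$ is exact. Convergent methods exist for criteria of rank one, for $n\le2$, and for real analytic constraints.

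**Key words:** Weakly Efficient Set, Global Optimization, Inner Approximation Method, Lower Bound, Hausdorff Dimension

## 1. Introduction

Let $c^1,\dots,c^K\in\mathbb R^n$ span a space of dimension $r$, and take the multiobjective programming problem

$$(MOP)\quad\begin{cases}\text{maximize}&\langle c^i,x\rangle,\quad i=1,\dots,K,\\ \text{subject to}&x\in X.\end{cases}$$

Its weakly efficient set $X_e$ consists of the points of $X$ that no point of $X$ improves strictly in all criteria. We study the problem

$$(OES)\quad\begin{cases}\text{minimize}&f(x),\\ \text{subject to}&x\in X_e,\end{cases}$$

under the assumptions of Yamada et al. (2000), specialized to one smooth constraint:

(A1) $X=\{x:p(x)\le0\}$ is compact, where $p:\mathbb R^n\to\mathbb R$ is a $C^\infty$ convex function with $p(0)<0$.

(A2) Some $x$ satisfies $\langle c^i,x\rangle<0$ for all $i$.

(B) $f:\mathbb R^n\to\mathbb R$ is convex, and $0$ is its only minimizer.

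Thach et al. (1996) treated $(OES)$ over a polytope. Yamada et al. (2000) gave an inner approximation method for compact convex $X$, and proved in their Theorem 3.6 that all accumulation points of its iterates are optimal. This does not say that the iterates approach any one solution. Indeed, with the squared norm as cost, they accumulate along a whole arc in Example 5.1 of that paper. A decision-maker would prefer proposals that settle down.

We show that, for $n\ge3$ and $r\ge2$, no method built from derivative evaluations and exact convex subproblems can guarantee this. For each such method that is correct on instances with a unique solution, there is an instance on which it accumulates at every optimal solution. The optimal set can be fixed before the method is chosen. Already for two criteria it can have Hausdorff dimension at least $n-2$. We also give methods that match this bound for $C^2$ costs with positive definite Hessian, and methods that converge for the remaining values of $n$ and $r$.

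The closest negative results known to us are of different kinds. Bolte and Pauwels (2022) construct smooth convex problems on which particular methods fail to converge. Stephens and Baritompa (1998) show that global optimization with local information must sample densely; here sampling is free and only the proposed solutions count. For one criterion, $(OES)$ is a simple bilevel problem. Zhang et al. (2024) show that zero-respecting first-order methods cannot approximate the value of such problems in a number of steps fixed in advance, but exact convex subproblems remove that obstruction. Bolte et al. (2024) represent lower semicontinuous minimization by smooth bilevel programs. Finally, Brattka et al. (2012) show that, for Turing machines, selecting an accumulation point is strictly harder than taking a limit. Their theorem suggests ours but does not cover exact convex solvers, which can for instance decide whether a given point is weakly efficient.

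Our proof uses three classical ideas: diagonalization against computation in the limit (Gold (1967)), the resisting oracle (Nemirovsky and Yudin (1983)), and Whitney's description of closed sets as zero sets of smooth functions, which Bolte et al. (2024) also use. The additional step is to hide weakly efficient points from all convex programs while keeping the constraint convex.

Section 2 defines the class of methods. Section 3 proves the lower bound, and Section 4 gives the methods that show its sharpness.

We write int, bd and co for interior, boundary and convex hull, $S^\circ$ for the polar of $S$, and $\dim_H$ for Hausdorff dimension. We put $C=\{x:\langle c^i,x\rangle\le0\text{ for all }i\}$, so that $C^\circ$ is the cone generated by the $c^i$. It is pointed by (A2). The optimal value and optimal set of $(OES)$ are $f^*$ and $X^*$.

## 2. Methods Built from Convex Subproblems

We fix $n$, the criteria and $f$, all of which a method may know. An *instance* is a function $p$ satisfying (A1). The set of instances carries the topology of uniform convergence of all derivatives on compact sets. By Lemma 2.1 and Theorem 4.2 of Yamada et al. (2000),

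$$X_e=X\setminus\operatorname{int}(X+C)=\{x:\ p(x)=0,\ \nabla p(x)\in C^\circ\}.\tag{1}$$

A method learns about $p$ through two kinds of queries.

**(Q1)** It chooses a point $x$ and receives the values of $p$ and of all its partial derivatives at $x$. We call $x$ *inspected*.

**(Q2)** It chooses $m\ge1$, a compact convex set $D\subset(\mathbb R^n\times\mathbb R)^m$ and a finite convex function $\Phi$ on that space. It receives the optimal solution of least norm of

$$\begin{cases}\text{minimize}&\Phi(w),\\ \text{subject to}&w=(x^1,s_1,\dots,x^m,s_m)\in D,\quad p(x^i)\le s_i,\ i=1,\dots,m,\end{cases}$$

or the answer "infeasible". We call the points $x^1,\dots,x^m$ of a returned solution *inspected*.

A *method* draws a seed $\xi$ from a probability space. At iteration $k=1,2,\dots$ it makes finitely many queries and outputs a point $x(k)$. Each query and each output is determined by $\xi$ and the earlier answers. We place no limit on computation. We assume only that $x(k)$ and the list of points inspected at iteration $k$ are jointly measurable in $(\xi,p)$. A method that stops is taken to repeat its last output.

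Let $\Lambda$ be the set of accumulation points of $\{x(k)\}$. A method is *valid* if, on every instance, almost surely $\{x(k)\}$ is bounded and $\Lambda\subset X^*$. For $0<\delta\le1$, it is *$\delta$-reliable* if, on every instance with a unique optimal solution, $x(k)$ converges to that solution with probability at least $\delta$. Valid methods are $1$-reliable.

The inner approximation method keeps a polytope $S_k=\operatorname{co}V_k\subset X$ with $0\in\operatorname{int}S_k$. For each nonzero vertex $v$ of $(S_k+C)^\circ$, it minimizes $f$ over $\{x\in X:\langle v,x\rangle\ge1\}$. It outputs the best solution $x(k)$, obtained from a vertex $v^k$. It then adds to $V_k$ a minimizer $z^k$ of $\max\{p(x),1-\langle v^k,x\rangle\}$, which lies in $X$.

**REMARK 2.1.** A cube containing $X$ can be found by maximizing each $\pm x_i$ over $X\cap[-L,L]^n$ and doubling $L$ until all maxima are below $L$. The tangent plane at $0$ bounds $p$ below on this cube. Hence both subproblems above are queries (Q2). Their least-norm solutions are iterated limits of the unique solutions of penalized and regularized problems, so they are Borel functions of the data. With ties between vertices broken lexicographically, the inner approximation method is therefore a valid deterministic method. The same considerations give the measurability of the methods in Section 4.

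**EXAMPLE 2.1.** Let $p(x)=\|x\|^2-1$, $f(x)=\|x\|^2$ and $r\ge2$. Then $X^*=X_e$ is the set of unit vectors of $C^\circ$. In the inner approximation method, $v^k$ is a longest vertex, $x(k)=v^k/\|v^k\|^2$, and $z^k$ is a positive multiple of $v^k$. For $u\in X_e$, the point $u/\max_{z\in V_k}\langle u,z\rangle$ lies in $(S_k+C)^\circ$, so

$$\max_{z\in V_k}\langle u,z\rangle\ge\|x(k)\|\to1.$$

Thus $X_e$ lies in the closure of $\bigcup_kV_k$. Since $X_e$ has no isolated points, $\{z^k\}$ and hence $\{x(k)\}$ accumulate at all its points. So $\Lambda=X^*$, a set of dimension $r-1$.

Another method could easily settle on one solution of this example. The next section shows that every valid method has an instance of its own on which it cannot.

## 3. A Lower Bound on the Set of Accumulation Points

In this section $n\ge3$ and $r\ge2$. We attach to a prescribed optimal set a sequence of ever shorter segments of weakly efficient points, whose tips are slightly cheaper than that set. A reliable method must approach the cheapest tip, but it never finds the segment exactly. We can therefore remove that segment without changing the past answers, and the method must move on to the next one.

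### 3.1. PRESCRIBED OPTIMAL SETS

If $r<n$, let $E$ be the span of $C^\circ$. If $r=n$, let $E$ be the span of a facet of $C^\circ$, and let $e$ be the unit normal of $E$ with $\langle c^i,e\rangle\ge0$ for all $i$. In both cases $d:=\dim E=\min\{r,n-1\}\ge2$.

Write $x=(y,z)$ with $y\in E$ and $z\in E^\perp$. We say that $x$ lies *over* $y$, and call the part of a set lying over $y$ its *fibre*. Let $B$ be the closed unit ball of $E$, and let

$$\Sigma=\{y\in E\cap C^\circ:\|y\|=1\}.$$

This set is homeomorphic to a closed ball of dimension $d-1$.

Put $\rho_0=\max_{y\in B}f(y,0)$. Choose a number $\rho>\rho_0$, a nonempty compact set $A\subset\Sigma$, and a continuous map $u$ from $B$ to the unit sphere of $E^\perp$. If $r=n$, we require $u\equiv e$.

By (B), $f$ is coercive. For $y\in B$, the convex function $\lambda\mapsto f(y,\lambda u(y))$, $\lambda\ge0$, is strictly increasing once it exceeds $\rho_0$. Hence for $t>\rho_0$ there is exactly one point

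$$a(y,t)=(y,\lambda u(y))\quad\text{with }\lambda>0\text{ and }f(a(y,t))=t.$$

The map $a$ is continuous, by uniqueness and coercivity, and $a(y,\cdot)$ maps compact intervals onto segments. The prescribed optimal set is

$$M=\{a(y,\rho):y\in A\}.\tag{2}$$

It is homeomorphic to $A$.

### 3.2. A FAMILY OF CONSTRAINT FUNCTIONS

Choose $\rho_0<\rho_1<\rho_2<\cdots$ tending to $\rho$, and a sequence $\{\bar y^j\}\subset A$ that accumulates at every point of $A$. Choose continuous injections $\eta_j:\{0,1\}^{\mathbb N}\to\Sigma$, $j\ge1$, with pairwise disjoint images $Y_j$, such that $Y_j$ lies within distance $1/j$ of $\bar y^j$. This is possible because the earlier images are closed and nowhere dense in $\Sigma$, and every nonempty relatively open subset of $\Sigma$ contains an arc.

With $\psi(y)=\rho+\operatorname{dist}(y,A)$, define

$$G=\{a(y,\psi(y)):y\in B\},\qquad F=G\cup\bigcup_{j\ge1}\{a(y,t):y\in Y_j,\ \rho_j\le t\le\psi(y)\}.$$

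A *node* is a pair $\nu=(j,\tau)$, where $j\ge1$ and $\tau$ is a binary word of length $|\tau|\ge1$. Let $Y_\nu$ be the image under $\eta_j$ of the sequences beginning with $\tau$, and put

$$N_\nu=\{a(y,t):y\in Y_\nu,\ \rho_j\le t<\psi(y)\}.$$

Let $U_\nu$ be a closed neighbourhood of $Y_\nu$ in $E$, of positive radius at most $1/|\tau|$, that misses the compact set $Y_j\setminus Y_\nu$.

The sets $F$ and $F\setminus N_\nu$ have convex fibres. They are also compact. Indeed, each is the union of $G$ and one compact set for each $j$, and these sets approach $M\subset G$ as $j\to\infty$.

Take $H>0$ with $F\subset\{x:\|x\|\le H\}$. Let $\chi$ be a $C^\infty$ convex function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Put

$$p_0(x)=\|y\|^2-1+\chi(\|x\|^2-H^2).$$

**LEMMA 3.1.** *Let $Z\subset\mathbb R^n$ be compact with convex fibres. Let $\bar x=(\bar y,\bar z)\notin Z$ satisfy $\|\bar x\|\le H$, and let $\varepsilon>0$. There is a $C^\infty$ function $b\ge0$ with compact support such that*

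(i) *$b(\bar x)>0$, while $b=0$ on $Z$ and wherever $\|y-\bar y\|\ge\varepsilon$,*

(ii) *$b+\kappa p_0$ is convex for some $\kappa>0$.*

*Proof.* By separation, there is an affine function $\ell(z)$ that is positive at $\bar z$ and negative on the fibre of $Z$ over $\bar y$. If that fibre is empty, take $\ell\equiv1$. The compact set $Z\cap\{\ell\ge0\}$ has no point over $\bar y$. Hence, for large $L$, the function

$$g(x)=\ell(z)-L\|y-\bar y\|^2$$

is nonpositive on $Z$, and also at all $x$ with $\|x\|\le3H$ and $\|y-\bar y\|\ge\varepsilon$. Let $\zeta\ge0$ be a $C^\infty$ function equal to $1$ for $\|x\|\le2H$ and to $0$ for $\|x\|\ge3H$. Then $b=\zeta\cdot\chi(g)$ satisfies (i).

Let $\Pi$ be the orthogonal projector onto $E$. For $\|x\|<2H$,

$$\nabla^2b\succeq-2L\chi'(g)\Pi,\qquad\nabla^2p_0\succeq2\Pi,$$

and $\chi'(g)$ is bounded there. For $\|x\|\ge2H$, the Hessian of $b$ is bounded and $\nabla^2p_0\succeq2\chi'(3H^2)I$, where $\chi'(3H^2)>0$. This proves (ii). □

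Apply the lemma with $Z=F$ at every point of $\{\|x\|\le H\}\setminus F$. Keep countably many of the resulting functions whose sets of positivity cover this set. For each node $\nu$, do the same with $Z=F\setminus N_\nu$ at the points of $N_\nu$, taking for $\varepsilon$ the radius of $U_\nu$.

List all the functions kept as $b_1,b_2,\dots$. Scale each $b_i$ by a positive factor so that $b_i+2^{-i-1}p_0$ is convex, and so that $b_i$ and its partial derivatives of order at most $i$ are bounded by $2^{-i-1}$ in absolute value. Then every subseries of $\sum b_i$ converges uniformly with all derivatives.

Let $q_*$ be the sum of the first group and $q_\nu$ the sum of the group of $\nu$. For a set $T$ of nodes, put

$$p_T=p_0+q_*+\sum_{\nu\in T}q_\nu.$$

The following properties hold by construction.

- $p_T-\frac12p_0$ is convex, and hence so is $p_T-\frac12\|y\|^2$.
- $p_T\ge p_0$ and $p_T(0)\le-\frac12$, so $p_T$ is an instance. It depends continuously on $T$ in the product topology.
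- The support of $q_\nu$ lies over $U_\nu$.
- $p_T=\|y\|^2-1+q$, where $q\ge0$ has the zero set $F_T=F\setminus\bigcup_{\nu\in T}N_\nu$. This set contains $G$.

**LEMMA 3.2.** *For the instance $p_T$, a point $x=(y,z)$ with $f(x)\le\rho$ is weakly efficient if and only if $x\in F_T$ and $y\in\Sigma$.*

*Proof.* At a point of $F_T$ we have $q=0$ and $\nabla q=0$. Thus $p_T(x)=\|y\|^2-1$ and $\nabla p_T(x)=(2y,0)$. By (1), such a point is weakly efficient exactly when $y\in\Sigma$.

It remains to show that a weakly efficient $x$ with $f(x)\le\rho$ lies in $F_T$. We have $y\in B$, so we may put $x'=a(y,\psi(y))\in G$. We claim that

$$\langle\nabla p_T(x),x'-x\rangle\ge0.$$

If $r<n$, the gradient lies in $E$ by (1), and $x'-x\in E^\perp$. If $r=n$, then $f(x)\le\rho\le f(x')$ makes $x'-x$ a nonnegative multiple of $e$, and the gradient lies in $C^\circ$. The claim follows in both cases. Convexity now gives $p_T(x)\le p_T(x')$, that is, $q(x)\le q(x')=0$. □

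### 3.3. WHAT A QUERY REVEALS

A query (Q2) involves the whole constraint and need not satisfy a constraint qualification. Nevertheless, within our family a returned solution is determined by the inspected fibres.

**LEMMA 3.3.** *Let $T$ and $T'$ be sets of nodes, and take a query whose answer for $p_T$ is not "infeasible". Suppose that no point it inspects lies over a set $U_\nu$ with $\nu\in T\triangle T'$. Then the query has the same answer for $p_{T'}$.*

*Proof.* Write $p=p_T$ and $p'=p_{T'}$. Each $q_\nu$ with $\nu\in T\triangle T'$ vanishes near the entire fibre through each inspected point. Hence $p$ and $p'$ agree with all derivatives on these fibres. This settles (Q1).

For (Q2), let $w=(x^i,s_i)_i$ be the answer for $p$. It is feasible for $p'$. Suppose that the answer $\tilde w=(\tilde x^i,\tilde s_i)_i$ for $p'$ differs from $w$. Then $(\Phi(\tilde w),\|\tilde w\|)$ is lexicographically smaller than $(\Phi(w),\|w\|)$. By convexity, the same holds for

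$$w_\lambda=w+\lambda(\tilde w-w)\in D,\qquad0<\lambda\le1.$$

We obtain a contradiction by showing that $w_\lambda$ is feasible for $p$ when $\lambda$ is small.

Consider the $i$th constraint. If $p(x^i)<s_i$, continuity suffices. If $\tilde y^i=y^i$, the segment from $x^i$ to $\tilde x^i$ lies in a fibre on which $p=p'$, and convexity suffices. In the remaining case $p(x^i)=s_i$ and $\tilde y^i\ne y^i$. Since $\nabla p(x^i)=\nabla p'(x^i)$ and $p'-\frac12\|y\|^2$ is convex,

$$\langle\nabla p(x^i),\tilde x^i-x^i\rangle\le p'(\tilde x^i)-p'(x^i)-\tfrac12\|\tilde y^i-y^i\|^2<\tilde s_i-s_i.$$

So the constraint again holds for small $\lambda>0$. □

For $\sigma\in\{0,1\}^{\mathbb N}$, let $\sigma|l$ be its prefix of length $l$, and let $\sigma^{[l]}$ be that prefix with its last digit flipped. Put

$$T_j(\sigma)=\{(j,\sigma^{[l]}):l\ge1\}.$$

These nodes remove all segments over $Y_j$ except the one over $\eta_j(\sigma)$. The next lemma says that a method can rarely locate the survivor.

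**LEMMA 3.4.** *Fix a method, a seed, an index $j$, and a set $T$ of nodes whose first entries differ from $j$. There are only countably many $\sigma$ for which the run on $p_{T\cup T_j(\sigma)}$ inspects a point over $\eta_j(\sigma)$.*

*Proof.* Write $p_\sigma$ for this instance. Let $p_{\sigma,m}$ be the instance obtained by dropping the nodes $(j,\sigma^{[l]})$ with $l>m$. It depends only on $\sigma|m$, so there are countably many such truncated instances. Let $I$ be the countable set of all points inspected in the runs on them.

Fix $\sigma$ and a finite initial part of the run on $p_\sigma$. The sets $U_{(j,\sigma^{[l]})}$ shrink to $\eta_j(\sigma)$ as $l\to\infty$, and none contains that point. Thus each point of $E$ lies in only finitely many of them. By Lemma 3.3, every answer in this part of the run other than "infeasible" is also the answer for $p_{\sigma,m}$ when $m$ is large. An answer "infeasible" also persists for large $m$, because $D$ is compact and $p_{\sigma,m}\to p_\sigma$ uniformly.

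Hence this part of the run is also an initial part of the run on a truncated instance. So every point inspected on any $p_\sigma$ belongs to $I$. Since $\eta_j$ is injective, the lemma follows. □

### 3.4. ACCUMULATION AT EVERY OPTIMAL SOLUTION

**THEOREM 3.1.** *Let $n\ge3$ and $r\ge2$, let $M$ be any set of the form (2), and take any $\delta$-reliable method.*

(i) *If $\delta=1$, there is an instance with $X^*=M$ on which $\Lambda\supset M$ almost surely. If the method is valid, then $\Lambda=M$ almost surely on this instance.*

(ii) *For every Borel probability measure $\mu$ on $M$, there is an instance with $X^*=M$ on which $\mu(\Lambda\cap M)>0$ with probability at least $\delta$.*

*Proof.* Let $\omega=(\omega_1,\omega_2,\dots)$ consist of independent uniformly random binary sequences, independent of the seed $\xi$. Until the last paragraph, probabilities refer to the pair $(\xi,\omega)$.

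We shall choose nonrandom positive integers $l_1,l_2,\dots$. For $1\le j\le\infty$, let $p^j$ be the random instance with node set

$$\bigcup_{i\ge1}T_i(\omega_i)\ \cup\ \{(i,\omega_i|l_i):i<j\},$$

and let $x^j(k)$ be the outputs on it. Its set $F_T$ consists of $G$ and the segments over $\eta_i(\omega_i)$ for $i\ge j$. By Lemma 3.2, for finite $j$ the instance $p^j$ has the unique optimal solution

$$a_j=a(\eta_j(\omega_j),\rho_j),$$

and $p^\infty$ has the optimal set $M$.

Put $k_0=0$, and suppose that $k_i$ and $l_i$ have been chosen for $1\le i<j$, so that $p^j$ is defined. By reliability, $x^j(k)\to a_j$ with probability at least $\delta$. By Fatou's lemma, we can choose $k_j>k_{j-1}$ such that the event

$$\mathcal A_j=\{\|x^j(k_j)-a_j\|<1/j\}$$

has probability at least $\delta-1/j$.

Apply Lemma 3.4 with $\xi$ and all $\omega_i$, $i\ne j$, fixed. By Fubini's theorem, almost surely the run on $p^j$ inspects no point over $\eta_j(\omega_j)$. Its first $k_j$ iterations inspect finitely many points, and $U_{(j,\omega_j|l)}$ shrinks to $\eta_j(\omega_j)$ as $l\to\infty$. We can therefore choose $l_j$ so that the event

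$$\mathcal B_j=\{\text{the first }k_j\text{ iterations on }p^j\text{ inspect a point over }U_{(j,\omega_j|l_j)}\}$$

has probability at most $2^{-j}$. This completes the choice of the integers.

Suppose that no $\mathcal B_i$ with $i\ge j$ occurs. Adding nodes increases the constraint function, and so preserves the answer "infeasible". Together with Lemma 3.3, this shows by induction on $i$ that the first $k_j$ iterations are the same on all $p^i$ with $j\le i<\infty$. The points they inspect therefore lie over none of the sets $U_{(i,\omega_i|l_i)}$, $i\ge j$. Applying Lemma 3.3 once more, to $p^j$ and $p^\infty$, shows that these iterations are also the same on $p^\infty$. By the Borel–Cantelli lemma, almost surely

$$x^\infty(k_j)=x^j(k_j)\quad\text{for all large }j.\tag{3}$$

Let $\bar x=a(\bar y,\rho)\in M$. Choose an infinite set $J$ of indices along which $\bar y^j\to\bar y$. Then $a_j\to\bar x$ along $J$, for every $\omega$. With probability at least $\delta$, infinitely many of the events $\mathcal A_j$, $j\in J$, occur. By (3), the accumulation set $\Lambda$ on $p^\infty$ satisfies

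$$\Pr(\bar x\in\Lambda)\ge\delta\quad\text{for every }\bar x\in M.\tag{4}$$

If $\delta=1$, apply (4) to a countable dense subset of $M$. Since $\Lambda$ is closed, $\Lambda\supset M$ almost surely. For general $\delta$, integrating (4) shows that $\mu(\Lambda\cap M)$ has expectation at least $\delta$. As it is at most $1$, it is positive with probability at least $\delta$. In either case, Fubini's theorem gives one $\omega$ for which the same bound holds over $\xi$ alone. The corresponding $p^\infty$ is the required instance. □

**REMARK 3.1.** The set $M$ and the optimal value $\rho$ do not depend on the method. Building them into a valid method therefore does not help it settle on a point of $M$.

### 3.5. THE DIMENSION OF THE ACCUMULATION SET

We now choose $u$ so that $M$ is large. Continuous maps whose graphs have full dimension are well known (see Balka et al. (2016)). We include a construction because we need a measure on the graph.

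**LEMMA 3.5.** *For $A=\Sigma$, one can choose $u$ and a Borel probability measure $\mu$ on $M$ such that every Borel set of positive measure has Hausdorff dimension at least $n-2$.*

*Proof.* The map $(y,z)\mapsto(y,z/\|z\|)$ is a Lipschitz homeomorphism from $M$ onto the graph of $u|_\Sigma$. Lipschitz maps do not increase dimension, so it suffices to find the measure on this graph. Put $m=n-d-1$, the dimension of the unit sphere of $E^\perp$. If $m=0$, which includes the case $r=n$, take $u$ constant and use normalized surface measure on $\Sigma$.

Let $m\ge1$. Let $\Gamma$ be the set of numbers $t=\sum_{i\ge1}t_i2^{-i}$ with $t_i\in\{0,1\}$ and $t_{l^2+1}=0$ for all $l\ge1$. Different digit sequences of this kind give different numbers. So $\Gamma$ is compact and its digits are continuous functions on it. Define $h:\Gamma\to[0,1]^m$ by

$$h_j(t)=\sum_{i\ge1}t_{(mi+j)^2}\,2^{-i},\qquad j=1,\dots,m.$$

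Choose the free digits of $t$ independently and uniformly. Independently choose $t'$ uniformly in $[0,1]^{d-2}$. The random point $(t,t',h(t))$ has $n-2$ coordinates, and almost surely none is a dyadic rational. Membership in a given dyadic cube of side $2^{-N}$ thus prescribes $(n-2)N$ digits. At most $\sqrt N$ of these are forced zeros, and at most $\sqrt N$ repeat another digit. The probability of the cube is therefore at most

$$2^{-(n-2)N+2\sqrt N}.$$

For every $0<s<n-2$, each Borel set $S$ consequently has probability at most $\kappa_s(\operatorname{diam}S)^s$, for a constant $\kappa_s$. Summing over covers shows that sets of positive probability have dimension at least $n-2$.

Embed $[0,1]^{d-1}$ in $\Sigma$, and $[0,1]^m$ in the unit sphere of $E^\perp$, by bi-Lipschitz maps. By Tietze's theorem, the map $(t,t')\mapsto h(t)$ extends continuously to $B$ with values in $[0,1]^m$. Composing with the second embedding gives $u$, and the law of $(t,t',h(t))$ gives the measure. □

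Theorem 3.1 and Lemma 3.5 yield the main result.

**THEOREM 3.2.** *Let $n\ge3$ and $r\ge2$.*

(i) *For every $1$-reliable method there is an instance on which almost surely $\Lambda\supset X^*$, where $X^*$ is homeomorphic to a closed ball of dimension $\min\{r-1,n-2\}$ and $\dim_HX^*\ge n-2$.*

(ii) *For every $\delta$-reliable method there is an instance on which $\dim_H\Lambda\ge n-2$ with probability at least $\delta$.*

For two independent criteria, the optimal set in (i) is an arc of Hausdorff dimension at least $n-2$.

**COROLLARY 3.1.** *If $n\ge3$ and $r\ge2$, no method converges to an optimal solution with probability greater than $1/2$ on every instance.*

*Proof.* Such a method would be $\frac12$-reliable. By Theorem 3.2 (ii), it would fail to converge with probability at least $1/2$ on some instance. □

## 4. Methods That Attain the Bound

We now show that the hypotheses on $n$ and $r$ are necessary, that $C^\infty$ cannot be replaced by real analytic, and that $n-2$ cannot be increased in general. All methods in this section are deterministic.

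### 4.1. A SELECTION PROCEDURE

Projecting the rational points onto $X$ gives a dense sequence $q^1,q^2,\dots$ in $X$. For each $k$, the convex hull $P_k$ of a long enough initial part satisfies $0\in\operatorname{int}P_k$ and

$$P_k\subset X\subset(1+1/k)P_k.$$

The last inclusion can be tested by maximizing the facet normals of $P_k$ over $X$. Following Yamada et al. (2000), we use the relaxation

$$X_k=X\setminus\operatorname{int}(P_k+C).$$

It is a finite union of intersections of $X$ with closed halfspaces, so $\alpha_k=\min_{X_k}f$ is found by finitely many queries.

Let $\gamma$ be the gauge of $X+C$, which is continuous. By (1),

$$X_e=\{x\in X:\gamma(x)=1\}\subset X_k\subset\{x\in X:\gamma(x)\ge k/(k+1)\}.\tag{5}$$

Hence $\alpha_k\le f^*$ and, by compactness, $\alpha_k\to f^*$.

Given a threshold $\beta_k\ge\alpha_k$, let $M_k=\{x\in X_k:f(x)\le\beta_k\}$. The following procedure is the familiar choice of a leftmost path in a tree. Cubes are examined in a fixed order, and each test takes finitely many queries (Q2).

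**PROCEDURE SEL**

**Step 1.** Let $Q_0$ be the first closed unit lattice cube that meets $M_k$.

**Step 2.** For $l=1,\dots,k$, divide $Q_{l-1}$ into $2^n$ closed cubes of half the side. Let $Q_l$ be the first that meets $M_k$.

**Step 3.** Return the least-norm point $\bar x(k)$ of the first nonempty convex piece of $Q_k\cap M_k$.

**LEMMA 4.1.** *If $\beta_k\to f^*$, all accumulation points of $\{\bar x(k)\}$ are optimal. If also $\beta_k\ge f^*$ for all large $k$, then $\{\bar x(k)\}$ converges.*

*Proof.* By (5), every accumulation point of a sequence chosen from the sets $M_k$ lies in $X^*$. This proves the first assertion. It also shows that a closed cube missing $X^*$ misses $M_k$ for all large $k$.

Under the second hypothesis, $X^*\subset M_k$ for large $k$. So any fixed closed cube eventually meets $M_k$ if and only if it meets $X^*$. By induction on $l$, the cube $Q_l$ is eventually independent of $k$. Hence $\{\bar x(k)\}$ is a Cauchy sequence. □

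### 4.2. CASES IN WHICH THE ITERATES CAN CONVERGE

We use two facts about globally subanalytic sets. They include the semialgebraic sets and the compact sets defined by analytic inequalities, and they are preserved by first-order definitions (van den Dries and Miller (1996)). If $g_1,g_2$ are continuous subanalytic functions on a compact set and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le\kappa|g_1|^\theta$ for some $\kappa,\theta>0$. This is the Łojasiewicz inequality (Bierstone and Milman (1988), Theorem 6.4).

**THEOREM 4.1.** *There is a valid method that converges on every instance with real analytic $p$.*

*Proof.* Output $\bar x(k)$ with $\beta_k=\alpha_k+1/\log(k+1)$. This method is valid by Lemma 4.1. If $p$ is analytic, then $X$, $\gamma$, $X_e$ and $\operatorname{dist}(\cdot,X_e)$ are globally subanalytic. Hence

$$\operatorname{dist}(x,X_e)\le\kappa(1-\gamma(x))^\theta\quad\text{for all }x\in X.$$

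Since $f$ is Lipschitz on $X$, (5) gives $f^*-\alpha_k=O(k^{-\theta})$. So $\beta_k\ge f^*$ for large $k$, and Lemma 4.1 applies. □

The case $r=n\ge2$ needs some preparation. For each facet of $C^\circ$, keep only the criteria lying in that facet. This gives finitely many *facet problems*, each of rank $n-1$ and satisfying (A2). By (1), their weakly efficient sets lie in $X_e$. Let $\hat f\ge f^*$ be the least of their optimal values.

Let $w^m$ maximize $\sum_i\langle c^i,x\rangle$ over $X\cap(q^m-C)$. It is weakly efficient, since a point improving it would be feasible with a larger sum. Put

$$\tau_k=\min_{m\le k}f(w^m)\ge f^*.$$

**LEMMA 4.2.** *If $r=n\ge2$, then $\min\{\tau_k,\hat f\}\to f^*$.*

*Proof.* Let $x^*\in X^*$. If $\nabla p(x^*)$ lies in a facet of $C^\circ$, then $\hat f=f^*$ by (1). Otherwise $\nabla p(x^*)\in\operatorname{int}C^\circ$. Then $\langle\nabla p(x^*),h\rangle>0$ for every nonzero $h\in-C$, so $X\cap(x^*-C)=\{x^*\}$.

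Along a subsequence with $q^m\to x^*$, every accumulation point of $\{w^m\}$ lies in this intersection. Thus $w^m\to x^*$ along that subsequence, and $\tau_k\to f^*$. □

**THEOREM 4.2.** *A method that converges almost surely to an optimal solution on every instance exists if and only if $r=1$ or $n\le2$. In these cases it can be chosen deterministic.*

*Proof.* Necessity is Corollary 3.1. If $r=1$, all criteria are positive multiples of $c^1$ by (A2). It suffices to maximize $\langle c^1,x\rangle$ over $X$ and then minimize $f$ over the optimal face.

The remaining case is $r=n=2$. The facet problems have rank one, so $\hat f$ is computed exactly. Apply Lemmas 4.1 and 4.2 with $\beta_k=\min\{\tau_k,\hat f\}$. □

### 4.3. AN UPPER BOUND ON THE DIMENSION

**LEMMA 4.3.** *Let $f$ be of class $C^2$ with positive definite Hessian. If $r<n$, then $\dim_HX^*\le n-2$ on every instance.*

*Proof.* Let $E$ be the span of the criteria, write $x=(y,z)$ as before, and let $Y$ be the projection of $X$ onto $E$. A weakly efficient point maximizes a nonzero linear function of $y$ over $X$. Hence

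$$X^*\subset\{(y,z):y\in\operatorname{bd}Y,\ f(y,z)=f^*\},$$

where the boundary is taken in $E$. It is covered by finitely many Lipschitz images of $[0,1]^{r-1}$.

Near a point with $\nabla_zf\ne0$, the equation $f=f^*$ expresses one coordinate of $z$ as a $C^1$ function of $y$ and the other $n-r-1$ coordinates. This part of $X^*$ has dimension at most $(r-1)+(n-r-1)=n-2$. On the remaining part, the equation $\nabla_zf=0$ expresses $z$ locally as a $C^1$ function of $y$. That part has dimension at most $r-1\le n-2$. □

**THEOREM 4.3.** *Let $n\ge2$, and let $f$ be of class $C^2$ with positive definite Hessian. There is a valid deterministic method with $\dim_H\Lambda\le n-2$ on every instance.*

*Proof.* If $r<n$, any valid deterministic method will do, by Lemma 4.3. Let $r=n$. Run the method of Theorem 4.1 on every facet problem, and let $\hat x(k)$ be the cheapest of the $k$th outputs. Then $f(\hat x(k))\to\hat f$. Run SEL with $\beta_k=\tau_k$, and output

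$$x(k)=\begin{cases}\bar x(k)&\text{if }\tau_k\le f(\hat x(k)),\\ \hat x(k)&\text{otherwise.}\end{cases}$$

All outputs lie in $X$. By Lemma 4.2, $\min\{\tau_k,f(\hat x(k))\}\to f^*$.

An accumulation point of the outputs of the second kind is optimal for a facet problem and has cost $f^*$. It therefore lies in $X^*$. By Lemma 4.3, these points form a set of dimension at most $n-2$.

If the first kind occurs infinitely often, the monotone sequence $\tau_k$ tends to $f^*$. By Lemma 4.1, these outputs contribute a single accumulation point, which is optimal. □

## 5. Conclusion

For methods built from derivative evaluations and exact convex subproblems, convergence to an optimal solution of $(OES)$ can be guaranteed on all $C^\infty$ instances exactly when the criteria have rank one or $n\le2$. In all other cases, every valid method has an instance on which the inclusion $\Lambda\subset X^*$ is almost surely an equality between sets of Hausdorff dimension at least $n-2$.

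For $C^2$ costs with positive definite Hessian and $r\ge2$, the least dimension of $\Lambda$ that a valid method can guarantee is exactly $n-2$. The inner approximation method already attains it when $r<n$. When $r=n$, Example 2.1 shows that its accumulation set can have dimension $n-1$, and Theorem 4.3 removes the extra dimension.
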